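# Spectral Projection for ℓ₁-Norm Minimization: A Short Convergence Proof with a Safeguard, and a Cycle without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sun (2012) stated a global convergence theorem for a modified spectral gradient projection method for ℓ₁-regularized least squares. That theorem cannot be proved at full strength, because it is false: for some admissible parameters, the method cycles on a strongly convex problem. We give a short, self-contained proof of all its conclusions under one added condition, namely that every step which skips the projection has step size at most 3/2. One scalar comparison per iteration enforces this condition. Without it, we prove that the iterates are still bounded.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=q(x)+\rho\|x\|_1,\qquad q(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\rho\ge0$, which is a basic model in compressed sensing and image restoration.

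One way to solve (1.1) is to rewrite it as a monotone equation. Solodov and Svaiter [1] solved such equations by a line search followed by a hyperplane projection. Zhang and Zhou [2] combined their scheme with the step size of Barzilai and Borwein [3], and Xiao et al. [4] applied the result to (1.1). Wu and Sun [5] used an equation $H(x)=0$ in $n$ unknowns that depends on a parameter $\tau$. They studied a spectral gradient projection method (SGP) and a modification (MSGP) that projects only at every $M$th iteration.

Their main result [5, Theorem 3.8] asserts that, if

$$0<\tau\le 1/\lambda_{\max}(A^TA), \tag{1.2}$$

then the iterates of MSGP have the following properties.

- **(A)** $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$ for every $k$ and every solution $x^*$.
- **(B)** The iterates are bounded.
- **(C)** A finite run ends at a solution.
- **(D)** In an infinite run, $\|x_{k+1}-x_k\|\to0$ and $x_k$ converges to a solution.

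The estimate (3.11) in [5] needs the step size $t_k=\alpha_k\theta_k$ to be at most 1, which the algorithm does not guarantee. We show that this gap cannot be closed. Under (1.2) alone, (B) and (C) are true, but (A) and both parts of (D) are false.

Our main positive result, Theorem 3.3, gives (A)–(D) under (1.2) provided that $t_k\le3/2$ whenever the projection is skipped. It thus covers every run satisfying the tacit assumption of [5]. Its proof is also simpler than the argument in [5], which is the only earlier one we know for MSGP. A single inequality replaces the diagonal-matrix representation of $H$ and the separate Lipschitz, monotonicity and nonexpansiveness estimates drawn from it. A direct lower bound on the length of a projection step replaces the two-case argument and the passage to the limit in rejected line search trials.

These ingredients are known, and we prove them here. The inequality for $H$ expresses the averagedness of the forward–backward map; see Combettes and Yamada [6] and Bartz et al. [7]. The projection estimate comes from [1]. Bounding a backtracking step from below by Lipschitz continuity is standard, and Yoon et al. [8] give a closely related analysis of methods that project at every iteration. For the cycle, we follow Goujaud et al. [9] in seeking a Gram matrix that satisfies the convex interpolation inequalities of Taylor et al. [10]. We then realize these data by a problem of the special form (1.1).

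Section 2 gives the properties of $H$, Section 3 contains the algorithms and the positive results, and Section 4 presents the counterexamples. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. **Condition (1.2) is assumed throughout.**

## 2. Preliminaries

The mapping of [5] is

$$H_i(x)=\max\bigl\{\tau(\nabla_iq(x)-\rho),\ \min\{x_i,\ \tau(\nabla_iq(x)+\rho)\}\bigr\}. \tag{2.1}$$

In words, $H_i(x)$ is the point of the interval $\tau\nabla_iq(x)+[-\tau\rho,\tau\rho]$ nearest to $x_i$. It vanishes exactly when $-\nabla_iq(x)\in\rho\,\partial|x_i|$. Hence the zeros of $H$ are the solutions of (1.1). A solution exists, because $f$ is coercive if $\rho>0$ and (1.1) is a least squares problem if $\rho=0$.

Put $G=\tau A^TA$, so that $0\preceq G\preceq I$.

**Proposition 2.1.** *For all $x,y\in\mathbb R^n$,*

$$\langle H(x)-H(y),x-y\rangle\ge\tfrac34\|H(x)-H(y)\|^2. \tag{2.2}$$

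*In particular, $H$ is monotone and Lipschitz continuous with constant $4/3$.*

*Proof.* Let $\Pi$ be the projection onto the box $[-\tau\rho,\tau\rho]^n$. Then $H(x)=\tau\nabla q(x)+\Pi(x-\tau\nabla q(x))$. Put $s=x-y$ and $h=H(x)-H(y)$. From $y-\tau\nabla q(y)$ to $x-\tau\nabla q(x)$, the increment of $\Pi$ is $h-Gs$ and that of $I-\Pi$ is $s-h$. Both maps act coordinatewise and are nondecreasing, so

$$\langle h-Gs,\ s-h\rangle\ge0. \tag{2.3}$$

Completing the square gives

$$\langle h,s\rangle\ge\|h\|^2+\langle G(s-\tfrac h2),s-\tfrac h2\rangle-\tfrac14\langle Gh,h\rangle\ge\tfrac34\|h\|^2.$$

The Lipschitz bound follows by the Cauchy–Schwarz inequality. □

## 3. Algorithms and Their Convergence

The methods considered here differ only in when they project, so we state them together.

**Algorithm 3.1.** Choose $x_0\in\mathbb R^n$, $r>0$, $\nu\ge0$, $\sigma>0$ and $\gamma\in(0,1)$. For $k=0,1,\dots$, perform the following steps.

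*Step 1.* Put $u_k=H(x_k)$. If $u_k=0$, return $x_k$. Otherwise take $\theta_0=1$ or, for $k\ge1$,

$$\frac1{\theta_k}=\frac{\langle u_k-u_{k-1},x_k-x_{k-1}\rangle}{\|x_k-x_{k-1}\|^2}+r\|u_k\|^\nu. \tag{3.1}$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ for which $v=H(x_k-\alpha\theta_ku_k)$ satisfies

$$\langle v,u_k\rangle\ge\sigma\alpha\|v\|\|u_k\|. \tag{3.2}$$

Put $t_k=\alpha_k\theta_k$, $z_k=x_k-t_ku_k$ and $v_k=H(z_k)$. If $v_k=0$, return $z_k$.

*Step 3.* Take either the *plain step* $x_{k+1}=z_k$ or the *projection step*

$$x_{k+1}=x_k-\frac{\langle v_k,x_k-z_k\rangle}{\|v_k\|^2}\,v_k. \tag{3.3}$$

SGP [5, Algorithm 3.1] always projects. MSGP [5, Algorithm 3.6] projects exactly when $k$ is a positive multiple of a given positive integer $M$. By *safeguarded MSGP* we mean the method that projects at those indices and also whenever $t_k>3/2$.

**Lemma 3.2.** *Algorithm 3.1 is well defined, and whenever $u_k\neq0$,*

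$$r\|u_k\|^\nu\le\frac1{\theta_k}\le\frac43+r\|u_k\|^\nu\quad(k\ge1),\qquad t_k\ge\gamma\min\Bigl\{\theta_k,\frac{\theta_k}{2\sigma},\frac14\Bigr\}. \tag{3.4}$$

*Proof.* If $x_k\ne x_{k-1}$, the bounds on $1/\theta_k$ follow from Proposition 2.1. If a trial value satisfies $\alpha\theta_k\le1/4$, then $\|v-u_k\|\le\|u_k\|/3$, and hence

$$\langle v,u_k\rangle\ge\tfrac23\|u_k\|^2\ge\tfrac12\|v\|\|u_k\|.$$

So (3.2) holds as soon as $\alpha\theta_k\le1/4$ and $\sigma\alpha\le1/2$. The search therefore ends, with the stated bound on $t_k$. If the algorithm does not stop, then $\langle v_k,u_k\rangle>0$. Thus $x_{k+1}\ne x_k$, and induction applies. □

We can now prove the corrected convergence theorem.

**Theorem 3.3.** *Assume (1.2). Consider a run of Algorithm 3.1 in which every plain step has $t_k\le3/2$ and which, if infinite, contains infinitely many projection steps. Then (A)–(D) hold.*

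*Proof.* Let $H(x^*)=0$. By (2.2), $\langle u_k,x_k-x^*\rangle\ge\frac34\|u_k\|^2$. Hence a plain step satisfies

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-t_k(\tfrac32-t_k)\|u_k\|^2. \tag{3.5}$$

At a projection step, $x_k-x_{k+1}$ is a positive multiple of $v_k$, and $\langle v_k,x_{k+1}-x^*\rangle=\langle v_k,z_k-x^*\rangle\ge0$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2. \tag{3.6}$$

This proves (A) and (B). The stopping tests give (C).

Suppose that the run is infinite. Since $\{u_k\}$ is bounded, (3.4) gives $\underline t:=\inf_k t_k>0$. At a projection step with $k\ge1$, (3.2) and (3.4) yield

$$\|x_{k+1}-x_k\|=t_k\frac{\langle v_k,u_k\rangle}{\|v_k\|}\ge\frac{\sigma t_k^2}{\theta_k}\|u_k\|\ge\sigma r\,\underline t^{\,2}\|u_k\|^{1+\nu}.$$

By (A) and (3.6), the left side tends to zero along the projection steps. Therefore $\{x_k\}$ has a cluster point $\bar x$ with $H(\bar x)=0$. Applying (A) to $\bar x$ gives $x_k\to\bar x$, which proves (D). □

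**Corollary 3.4.** *Under (1.2), properties (A)–(D) hold for*

1. *safeguarded MSGP, for all parameter values;*
2. *SGP, for all parameter values, with (A) strengthened to (3.6);*
3. *unmodified MSGP, if $M=1$, or if $\nu=0$ and $r\ge2/3$.*

*Proof.* The first two cases are immediate. In the third, $t_0\le1$. If $M=1$, there is no later plain step. If $\nu=0$ and $r\ge2/3$, then (3.4) gives $t_k\le\theta_k\le3/2$ for $k\ge1$. □

The convergence proof is now complete. The next result is not needed for it, and shows that (B) holds even without the safeguard.

**Proposition 3.5.** *Under (1.2), every run of Algorithm 3.1 satisfies (B) and (C). In particular, this is true of unmodified MSGP for all parameter values.*

*Proof.* Only (B) needs proof. Fix a solution $x^*$ and consider a step that increases the distance to $x^*$. It suffices to bound the new distance by a constant independent of $k$.

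The derivations of (3.5) and (3.6) used no restriction on $t_k$. So the step is plain, $t_k>3/2$, and $k\ge1$. Drop the index $k$, and put $y=x_k-x^*$ and $w=y-tu$. Since $\|w\|>\|y\|$,

$$\langle u,y+w\rangle=2\langle u,y\rangle-t\|u\|^2<0. \tag{3.7}$$

Write $u=Gy+e$ and $v=Gw+e'$. Each of $e,e'$ is a difference of two values of $\Pi$, so its norm is at most $C=2\tau\rho\sqrt n$. Using $G\succeq0$, $\langle v,u\rangle\ge0$ and (2.3), we get

$$2\langle Gy,y+w\rangle\ge t\langle u,G(y+w)\rangle=t\langle u,u+v-e-e'\rangle\ge t\|u\|(\|u\|-2C),$$

$$\langle e,y+w\rangle\ge(2-t)\langle e,u\rangle\ge-tC\|u\|.$$

Together with (3.7), these give $\|u\|<4C$. In particular $\rho>0$, so all solutions lie in some open ball of radius $R$ about $x^*$.

By (2.2), $\langle H(x),x-x^*\rangle$ has a positive minimum $cR$ on the boundary of that ball. Monotonicity along rays gives

$$\langle H(x),x-x^*\rangle\ge c\|x-x^*\|\qquad\text{if }\|x-x^*\|\ge R. \tag{3.8}$$

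If $\|y\|\ge R$, then $\|u\|\ge c$, so $t\le1/(rc^\nu)$ by (3.4). Then (3.7) and (3.8) give $2c\|y\|\le16C^2/(rc^\nu)$. In all cases, therefore, $\|y\|\le R':=\max\{R,8C^2/(rc^{1+\nu})\}$.

Finally, $\frac34\|v\|^2\le\langle v,w\rangle\le\langle v,y\rangle\le R'\|v\|$, whence $\langle v,w\rangle\le\frac43R'^2$. By (3.8), $\|w\|\le\max\{R,4R'^2/(3c)\}$. □

## 4. Counterexamples for the Unmodified Method

A computation in two variables already refutes (A).

**Example 4.1.** Let $A=0.1I_2$, $b=(-5,0)$, $\rho=0.5$ and $\tau=1$. Then $H(\xi_1,\xi_2)$ is the projection of $(\xi_1,\xi_2)$ onto

$$[0.01\xi_1,\ 0.01\xi_1+1]\times[0.01\xi_2-0.5,\ 0.01\xi_2+0.5],$$

and the unique solution is $x^*=0$. Run MSGP with $\nu=0$, $r=0.09$, $\sigma=0.1$ and any $M\ge2$.

| $k$ | $x_k$ | $H(x_k)$ | $\theta_k$ |
|---|---|---|---|
| 0 | $(3,\ 8)$ | $(1.03,\ 0.58)$ | $1$ |
| 1 | $(1.97,\ 7.42)$ | $(1.0197,\ 0.5742)$ | $10$ |
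| 2 | $(-8.227,\ 1.678)$ | $(-0.08227,\ 0.51678)$ | |

The cosine between successive values of $H$ equals 1 at the first step and exceeds 0.3 at the second. Both line searches therefore accept $\alpha=1$. However, $\|x_1\|<8<\|x_2\|$.

Convergence itself can also fail.

**Theorem 4.2.** *There exist a problem (1.1) with an invertible $A\in\mathbb R^{10\times10}$, a value $\tau$ satisfying (1.2), constants $r,\sigma>0$ and a point $x_0$ with the following property. For $M=4$, $\nu=0$ and any $\gamma\in(0,1)$, MSGP never stops, the points $x_1,\dots,x_4$ are distinct, and $x_{k+4}=x_k$ for all $k\ge1$. Thus both parts of (D) fail.*

*Proof.* We first prescribe five points and five residuals in $\mathbb R^4$. We then realize them by a mapping (2.1) and run the algorithm.

*Step 1: the data.* Let $g_0,\dots,g_3$ be a basis of $\mathbb R^4$ with Gram matrix

$$\begin{pmatrix}6000&60&-670&-2600\\60&6000&60&-2951\\-670&60&100&51\\-2600&-2951&51&\omega\end{pmatrix}.$$

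The first three leading minors are $6000$, $35\,996\,400$ and $879\,816\,000$, so such a basis exists for a sufficiently large $\omega>2$. Define

$$p_0=0,\quad p_1=-g_0,\quad p_2=p_1-g_1,\quad p_3=p_2-g_2,\quad p_4=p_3-2g_3,\quad g_4=10^{-4}p_3.$$

The points $p_0,\dots,p_4$ are affinely independent, and

$$\|p_3\|^2=11000,\qquad\langle g_3,p_3\rangle=5500,\qquad\langle g_0,p_3\rangle=-5390. \tag{4.1}$$

The following table lists $\langle g_j,p_j-p_k\rangle$ and defines numbers $\varphi_j$.

| $j$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $\varphi_j$ |
|---|---|---|---|---|---|---|
| 0 | 0 | 6000 | 6060 | 5390 | 190 | 185 |
| 1 | −60 | 0 | 6000 | 6060 | 158 | 120 |
| 2 | 610 | −60 | 0 | 100 | 202 | 58 |
| 3 | 5500 | 2900 | −51 | 0 | $2\omega$ | 4 |
| 4 | 0 | −0.539 | −1.151 | −1.1 | 0 | 0 |

From it we read off the strict convex interpolation inequalities

$$\varphi_j-\varphi_k<\langle g_j,p_j-p_k\rangle\qquad(j\ne k). \tag{4.2}$$

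*Step 2: realization by an ℓ₁ problem.* Let $\chi$ be the affine function with $\chi(p_k)=\varphi_k$, and set

$$\ell_j(p)=\chi(p)-\varphi_j-\langle g_j-\mu p_j,\ p-p_j\rangle-\mu\qquad(0\le j\le4).$$

By (4.2), we can fix $\mu\in(0,1/2)$ so small that $\ell_j(p_k)>0$ for all $j\ne k$. Also $\ell_j(p_j)=-\mu<0$.

Let $L$ be the $5\times4$ matrix with rows $\nabla\ell_j^T$. Choose $\delta>0$ with $\delta\|L\|\le1$, and put

$$E=\begin{pmatrix}\delta L\\(I-\delta^2L^TL)^{1/2}\end{pmatrix}\in\mathbb R^{9\times4},\qquad\text{so that }E^TE=I.$$

Index the coordinates of $\mathbb R^9$ by $0,\dots,8$, with unit vectors $\mathbf e_j$. Let $X_k=Ep_k+a$, where $a_j=\delta\ell_j(0)$ for $j\le4$. Take the other entries of $a$ so large that the last four coordinates of every $X_k$ are positive. The first five coordinates of $X_k$ are $\delta\ell_j(p_k)$, so $X_k$ has sign vector $\zeta_k=\mathbf 1-2\mathbf e_k$.

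Let $W$ be the linear part of the affine map that sends each $p_k$ to $Eg_k-\zeta_k/(2\delta)$. Since $\nabla\ell_k=\nabla\chi-g_k+\mu p_k$,

$$E^T\Bigl(Eg_k-\frac{\zeta_k}{2\delta}\Bigr)=\mu p_k+\nabla\chi-\frac{E^T\mathbf 1}{2\delta}.$$

Hence $E^TW=\mu I$. Following the multisecant BFGS formula [11], define

$$B=\mu^{-1}WW^T+(I-EE^T).$$

Both summands are positive semidefinite. The kernel of the second is the range of $E$, on which $W^T$ is injective. So $B$ is positive definite. Moreover $BE=W$, so $E^TBE=\mu I$ and there is a vector $c$ with

$$BX_k-c+\frac{\zeta_k}{2\delta}=Eg_k\qquad(0\le k\le4). \tag{4.3}$$

For $\varepsilon\in(0,1)$ with $\varepsilon\|B\|<1$, define the problem by

$$A=\operatorname{diag}\bigl((\varepsilon B)^{1/2},1\bigr),\qquad A^Tb=(\varepsilon c,0),\qquad\rho=\frac{\varepsilon}{2\delta},\qquad\tau=1.$$

Then (1.2) holds. For $X\in\mathbb R^9$ and $\zeta\in\{\pm1\}^9$, put $U=\varepsilon(BX-c+\zeta/(2\delta))$. By (2.1), for every $\xi\in\mathbb R$,

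$$H(X,\xi)=(U,\xi)\qquad\text{whenever }X-U\text{ has sign vector }\zeta. \tag{4.4}$$

For all small $\varepsilon$, (4.3) and (4.4) give

$$H(X_k,0)=(\varepsilon Eg_k,0)\ne0\qquad(0\le k\le4). \tag{4.5}$$

*Step 3: the initial point.* Put $r=0.01\varepsilon$, $h=(I-\varepsilon B)^{-1}Eg_0$ and $x_0=(X_0+\varepsilon h,\varepsilon\xi)$, with $\xi$ still to be chosen. By (4.3) and (4.4) with $\zeta=\zeta_0$, we have $H(x_0)=\varepsilon(h,\xi)$. The first trial point is therefore $(X_0,0)$. The quotient in (3.1) for this pair of points is

$$\frac{\varepsilon\langle Bh,h\rangle+\xi^2}{\|h\|^2+\xi^2}. \tag{4.6}$$

As $\varepsilon\to0$, we have $h\to Eg_0$ and $\langle Bh,h\rangle/\|h\|^2\to\mu<1/2$. Fix $\varepsilon$ so small that (4.5) holds and (4.6) is below $0.99\varepsilon$ at $\xi=0$. Since (4.6) tends to 1 as $\xi\to\infty$, we can choose $\xi$ so that it equals $0.99\varepsilon$.

Consider the values of $H$ at $x_0,(X_0,0),\dots,(X_4,0)$, in this order. The inner products of consecutive values are $\varepsilon^2$ times

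$$\langle h,Eg_0\rangle,\quad60,\quad60,\quad51,\quad0.55.$$

All are positive, the first because $I-\varepsilon B$ is positive definite. Let $\sigma>0$ be the smallest of the five corresponding cosines. Then (3.2) accepts $\alpha=1$ at iteration 0 and at each iteration listed below. In particular, $x_1=(X_0,0)$ and $\theta_1=1/\varepsilon$.

*Step 4: the cycle.* Identify $p\in\mathbb R^4$ with $(Ep+a,0)$. This is an isometry under which the residual at $p_k$ is $\varepsilon g_k$, by (4.5). The algorithm proceeds as follows.

| $k$ | $x_k$ | $\varepsilon\theta_k$ | $z_k$ | $x_{k+1}$ | $1/(\varepsilon\theta_{k+1})$ |
|---|---|---|---|---|---|
| 1 | $p_0$ | 1 | $p_1$ | $p_1$ | $(6000-60)/6000+0.01=1$ |
| 2 | $p_1$ | 1 | $p_2$ | $p_2$ | $(6000-60)/6000+0.01=1$ |
| 3 | $p_2$ | 1 | $p_3$ | $p_3$ | $(100-51)/100+0.01=1/2$ |
| 4 | $p_3$ | 2 | $p_4$ | $p_0$ | $(5500+5390)/11000+0.01=1$ |

The last row is the projection step. Since $g_4$ is a multiple of $p_3$, (3.3) and (4.1) give

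$$x_5=p_3-\frac{\langle p_3,2g_3\rangle}{\|p_3\|^2}\,p_3=p_0,$$

and the next quotient in (3.1) is $\varepsilon\langle g_3-g_0,p_3\rangle/\|p_3\|^2$. Thus $(x_5,\theta_5)=(x_1,\theta_1)$. Since $M=4$, the four rows repeat forever. □

**Remark 4.3.** Theorem 4.2 uses $M=4$, $\nu=0$ and suitably small $r$ and $\sigma$, all of which [5, Theorem 3.8] allows. We do not determine the full set of parameters for which unmodified MSGP converges, and we make no claim about the experiments in [5]. Under (1.2), safeguarded MSGP converges for all parameter values by Corollary 3.4.
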